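# Sharp Worst-Case Rates for Spectral Series Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model can be simulated but not evaluated, its likelihood can be estimated as the ratio $f(x|\theta)/g(x)$. Izbicki, Lee and Schafer (2014) proposed a spectral series estimator of this ratio. They bounded its squared $L^2$ loss assuming RKHS smoothness in $x$ and in $\theta$ separately. We find the best rate that these assumptions can guarantee. If the two kernels are bounded and have eigenvalues $O(j^{-1/u})$ and $O(j^{-1/v})$, with $0<v\le u<1$, it is $n^{-2/(3+u+2v)}$. This is slower than the classical rate $n^{-1/(1+u+v)}$, and never reaches $n^{-2/3}$. The original estimator attains it without eigengap conditions. For certain fixed kernels and known marginals, no estimator does better. We also find the sharp worst-case rate under pointwise bounds on the eigenfunctions, including a factor $\sqrt{\log n}$ in the variance at a phase boundary. Tuning on a validation sample attains these rates in probability.

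## 1 INTRODUCTION

The ratio $L(x,\theta)=f(x|\theta)/g(x)$, where $g$ is the marginal density of the data, is a common target in likelihood-free inference (Izbicki et al., 2014; Hermans et al., 2020). It is also the ratio of a joint density to the product of its marginals. The function $L-1$ is the integral kernel of the normalized cross-covariance operator, which is used to measure dependence (Fukumizu et al., 2008).

Izbicki, Lee and Schafer (2014), henceforth ILS, expand $L$ in products of estimated kernel eigenfunctions. If both operators have eigenvalues proportional to $j^{-2\alpha}$, their bound yields the rate $n^{-\alpha/(4\alpha+2)}$. The dominant term is the cost of estimating individual eigenfunctions. One might expect that removing it would give $n^{-\alpha/(\alpha+1)}$, the usual rate for a function of two variables with smoothness $\alpha$.

Here we show that the correct worst-case rate is $n^{-4\alpha/(6\alpha+3)}$. The exponent of ILS can be multiplied by $8/3$, and by no more. The obstruction is specific to their likelihood problem. A density ratio in the RKHS of a bounded kernel is bounded, but a function that is smooth in each variable separately need not be. A rare set of parameters can be strongly associated with a rare set of observations, and these sets can carry a constant fraction of the degrees of freedom.

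Much of the later theory for kernel ratio estimators concerns bounded ratios; e.g., Nguyen et al. (2024), Della Vecchia et al. (2025) and Bach (2026). Liu et al. (2026) treat unbounded two-sample ratios under moment conditions. The optimal rates for conditional mean embeddings (Li et al., 2022) measure the conditional law in a weaker, kernel norm. Closest to our lower bound is Birgé (2014), who explains how the supremum of a density enters its $L^2$ risk. We take from that work the idea of perturbing a tall, narrow density. Our upper bound builds on the covariance operator method of Caponnetto and De Vito (2007). The new ingredients are a sharp variance bound under separate smoothness, and constructions with fixed marginals that attain it. To our knowledge, the resulting rates are new.

Section 2 recalls the estimator, and Section 3 gives two examples with Gaussian kernels. Section 4 states the general results. All proofs are in the Supplementary Material.

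## 2 SPECTRAL SERIES ESTIMATION OF A LIKELIHOOD

Let $P$ be the law of $(x,\theta)$, with marginals $G$ and $\pi$, and let $L=dP/d(G\times\pi)$. We observe $n$ i.i.d. pairs $(x_k,\theta_k)$ from $P$, and an independent sample of size $n_G\ge n$ from $G$. We write $\|\cdot\|$ for the $L^2$ norm under $G$, $\pi$ or $G\times\pi$.

Let $K_x$ and $K_\theta$ be measurable positive semidefinite kernels, bounded by one, with separable RKHSs $\mathcal H_x$ and $\mathcal H_\theta$. Let $(\lambda_j,\psi_j)$ and $(\mu_i,\phi_i)$ be the positive eigenvalues and orthonormal eigenfunctions of their integral operators on $L^2(G)$ and $L^2(\pi)$.

Let $(\hat\lambda_j,\tilde\psi_j)$ be the eigenvalues and unit eigenvectors of $n_G^{-1}[K_x(x^G_k,x^G_l)]$. The Nyström extension is
$$\hat\psi_j(x)=\frac1{\sqrt{n_G}\,\hat\lambda_j}\sum_k\tilde\psi_j(k)K_x(x,x^G_k).$$
Define $(\hat\mu_i,\hat\phi_i)$ in the same way from $\theta_1,\dots,\theta_n$. The ILS estimator, with both series truncated at an eigenvalue threshold $t$, is
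$$\hat L_t(x,\theta)=\sum_{\hat\lambda_j\ge t,\ \hat\mu_i\ge t}\hat\beta_{ij}\hat\psi_j(x)\hat\phi_i(\theta),\qquad \hat\beta_{ij}=\frac1n\sum_k\hat\psi_j(x_k)\hat\phi_i(\theta_k).$$

For $f=\sum\beta_{ij}\psi_j\phi_i$, put
$$\|f\|_S^2=\sum_{i,j}\beta_{ij}^2\Big(\frac1{\lambda_j}+\frac1{\mu_i}\Big)=\int\|f(\cdot,\theta)\|^2_{\mathcal H_x}d\pi+\int\|f(x,\cdot)\|^2_{\mathcal H_\theta}dG,$$
where the RKHS norms refer to representatives of minimal norm. Let $\mathcal F(R)$ be the set of likelihoods with marginals $G,\pi$ and $\|L\|_S\le R$. This is the class described by Assumptions 4 and 5 of ILS, with $c_{K_x}+c_{K_\theta}\le R^2$. Its minimax risk is
$$\mathcal R_n=\inf_{\tilde L}\ \sup_{L\in\mathcal F(R)}\mathbb E\|\tilde L-L\|^2,$$
where $\tilde L$ is allowed to know $G$ and $\pi$. Constants in $\lesssim$ and $\asymp$ do not depend on the sample sizes, on $t$ or on $L\in\mathcal F(R)$.

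**Model Selection.** Draw two further independent samples of size $n$: $(\tilde x_k,\tilde\theta_k)$ from $P$ and $\tilde x^G_k$ from $G$. The validation loss of ILS, averaged over all permutations, is
$$\hat Q(f)=\frac1{n^2}\sum_{k,l}f(\tilde x^G_k,\tilde\theta_l)^2-\frac2n\sum_kf(\tilde x_k,\tilde\theta_k).$$
We let $\hat t$ minimize $\hat Q(\hat L_t)$ over the set $\mathcal T$ of powers of $1/2$ in $[(\log n)^2/n,1]$.

**Remarks.** Since $\int L(\cdot,\theta)d\pi=1$, the class is empty unless the constant function has a version in $\mathcal H_x$. This fails for the Gaussian kernel $k_\epsilon(x,y)=\exp(-|x-y|^2/4\epsilon)$ when the support of $G$ has nonempty interior in $\mathbb R^d$ (Minh, 2010). In that case we add a constant to the kernel. Our lower bounds hold for every $R>\|1\|_S$.

## 3 EXAMPLES WITH GAUSSIAN KERNELS

In both examples the bandwidth $\epsilon>0$ is arbitrary and fixed.

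**Nested Categories.** An observation consists of a category $k\ge1$ and a subcategory $l\le2^k$. We encode it as $e_k+e_{k,l}\in\ell^2$, where all the vectors $e_k$ and $e_{k,l}$ are orthonormal. Let $G_u$ give this point probability proportional to $2^{-k/u}$.

**Proposition 1.** *Let $0<v\le u<1$, $G=G_u$, $\pi=G_v$ and $K_x=K_\theta=k_\epsilon$. Then $\lambda_j\asymp j^{-1/u}$, $\mu_i\asymp i^{-1/v}$ and $\|1\|_S<\infty$. For $R>\|1\|_S$ and large $n$,*
$$\mathcal R_n\asymp n^{-2/(3+u+2v)}.$$

**Laplace Marginals.** The slowdown also occurs on the real line, where the eigenvalues decay faster than any power.

**Proposition 2.** *Let $G$ and $\pi$ have density $e^{-|x|}/2$, and let $K_x=K_\theta=(1+k_\epsilon)/2$. For $R>\|1\|_S$ and large $n$,*
$$n^{-2/3}\lesssim\mathcal R_n\lesssim n^{-2/3}(\log n)^2 .$$
*If $L$ is also bounded by a fixed constant, the minimax risk is $O((\log n)^4/n)$.*

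## 4 THEORY

Define
$$N_t(x)=\sum_j\frac{\lambda_j}{\lambda_j+t}\psi_j^2(x),\qquad M_t(\theta)=\sum_i\frac{\mu_i}{\mu_i+t}\phi_i^2(\theta).$$
Their means $\bar N_t=\int N_t\,dG$ and $\bar M_t=\int M_t\,d\pi$ are the usual effective dimensions. We use two assumptions, each for some constant $\Gamma$ and all $t\in(0,1]$.

**Assumption 1.** $\bar N_t\le\Gamma t^{-u}$ and $\bar M_t\le\Gamma t^{-v}$, where $0<u,v<1$.

**Assumption 2.** $N_t\le\Gamma t^{-a}$ and $M_t\le\Gamma t^{-b}$ almost everywhere, where $u\le a\le1$ and $v\le b\le1$.

Assumption 1 holds if $\lambda_j\lesssim j^{-1/u}$ and $\mu_i\lesssim i^{-1/v}$. Assumption 2 is a form of the embedding condition of Fischer and Steinwart (2020). It always holds with $a=b=1$, because the kernels are bounded. For uniformly bounded eigenfunctions one can take $a=u$ and $b=v$.

Put
$$s=\min\Big\{1-\frac ua,\ 1-\frac vb\Big\},\qquad\gamma=\frac{(a+b-1)_+}2,$$
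and
$$r_n=\begin{cases}\big(\sqrt{\log n}/n\big)^{1/(1+u+v)}&\text{if }a+b=1\text{ and }s>0,\\[2pt] n^{-1/(1+u+v+s\gamma)}&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $L\in\mathcal F(R)$, $t\in(0,1]$ and $V_t=\int N_t(x)M_t(\theta)\,dP$. Then, with a universal constant,*
$$\mathbb E\|\hat L_t-L\|^2\lesssim\frac{V_t}n+R^2\Big(t+\frac{\bar N_t+\bar M_t}n+t^{-5}e^{-nt/35}\Big).$$
*Under Assumptions 1–2, the choice $t\asymp r_n$ gives $\sup_{L\in\mathcal F(R)}\mathbb E\|\hat L_t-L\|^2\lesssim r_n$.*

**Theorem 2.** *For every $(u,v,a,b)$ as above, there are two kernels on $[0,1)$, not depending on $n$, with the following properties when $G$ and $\pi$ are uniform:*

1. *The eigenfunctions of each kernel are the Haar basis, in some order.*
2. *The eigenvalues are exactly $cj^{-1/u}$ and $c'i^{-1/v}$ for some $c,c'>0$.*
3. *Assumptions 1–2 hold, and $\|1\|_S<\infty$.*
4. *For every $R>\|1\|_S$ and all large $n$, $\mathcal R_n\gtrsim r_n$.*

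**Theorem 3.** *Under Assumptions 1–2, $\|\hat L_{\hat t}-L\|^2=O_P(r_n)$ uniformly over $\mathcal F(R)$.*

The selection rule in Theorem 3 uses none of $u,v,a,b,\Gamma$ or $R$.

The worst-case rate is thus polynomially slower than the classical one exactly when $a>u$, $b>v$ and $a+b>1$. There is no such effect in regression with a target in the RKHS and bounded noise, where $n^{-1/(1+u)}$ is attainable for every $a$ (Caponnetto and De Vito, 2007).

Taking $a=b=1$ imposes no condition on the eigenfunctions, and gives
$$r_n=n^{-2/(3+u+v+\min(u,v))}.$$
For a concrete comparison, let $u=v=1/(2\alpha)$. The kernels of Theorem 2 then have eigenvalues of order $j^{-2\alpha}$ and eigengaps of order $j^{-2\alpha-1}$, as in the illustration of ILS. The exponents of $1/n$ are as follows.

| | exponent | $\alpha=1$ | $\alpha\to\infty$ |
|---|---|---|---|
| ILS likelihood bound, optimized | $\alpha/(4\alpha+2)$ | $1/6$ | $1/4$ |
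| **Sharp worst case** | $4\alpha/(6\alpha+3)$ | $4/9$ | $2/3$ |
| Classical rate | $\alpha/(\alpha+1)$ | $1/2$ | $1$ |

## 5 CONCLUSION

Under separate RKHS smoothness, the spectral series likelihood estimator has the optimal worst-case rate, and validation finds a suitable truncation. The eigenvalues alone do not determine the difficulty of the problem. By Theorems 1 and 2, the minimax exponent can change when the same Haar functions are paired differently with power-law eigenvalues. Our general lower bound concerns the worst kernels with given exponents, and particular kernels may allow faster rates.

## Supplementary Material

### Upper Bound for the Spectral Series Estimator

Write $L=\sum\beta_{ij}\psi_j\phi_i$, and let $L_t$ keep the terms with $\lambda_j,\mu_i\ge t$. Then
$$\|L-L_t\|^2\le R^2t.\tag1$$
For $0<\tau\le1$, define
$$H(\tau)^2=\tau^{1-a-b}+\int_\tau^1\sigma^{-a-b}d\sigma\ \ge1 .$$
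If $a+b\ne1$, then $H(\tau)\asymp\tau^{-\gamma}$. If $a+b=1$, then $H(\tau)^2=1+\log(1/\tau)$. Hence in all cases
$$n\,r_n^{1+u+v}\asymp H(r_n^s).\tag2$$

We start with the main variance term.

**Lemma 1.** *For $L\in\mathcal F(R)$ and $t\in(0,1]$, we have $V_t\le R\bar M_t(\bar N_t/t)^{1/2}$. Under Assumptions 1–2, we also have*
$$V_t\lesssim t^{-u-v}H(t^s)\qquad\text{and}\qquad\|L_t\|_\infty\lesssim H(t).$$

*Proof.* Let $y_j=\int N_t\psi_j\,dG$ and $z_i=\int M_t\phi_i\,d\pi$. Then $V_t=\sum\beta_{ij}y_jz_i$, so Cauchy–Schwarz gives
$$V_t^2\le R^2\sum_{i,j}\min(\lambda_j,\mu_i)\,y_j^2z_i^2.\tag3$$
Moreover,
$$\sum_jy_j^2\le\bar N_t\|N_t\|_\infty,\qquad y_j^2\le\bar N_t\int N_t\psi_j^2\,dG,\qquad z_i^2\le\bar M_t\int M_t\phi_i^2\,d\pi.\tag4$$
Since $N_t\le1/t$ and $\sum\mu_i\phi_i^2\le1$, we get $\sum y_j^2\le\bar N_t/t$ and $\sum\mu_iz_i^2\le\bar M_t^2$. This proves the first claim.

For the second, assume by symmetry that $s=1-u/a$, and put $\tau=t^s$. For $\sigma\in(0,1]$, (4) gives
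$$\sum_jy_j^2\lesssim t^{-u-a}=t^{-2u}\tau^{-a},\qquad\sum_j\frac{\lambda_jy_j^2}{\lambda_j+\sigma}\lesssim t^{-2u}\sigma^{-a},\qquad\sum_i\frac{\mu_iz_i^2}{\mu_i+\sigma}\lesssim t^{-2v}\sigma^{-b}.$$
Splitting $\min(\lambda,\mu)=\int_0^1\mathbb I(\lambda\ge\sigma)\mathbb I(\mu\ge\sigma)d\sigma$ at $\tau$ gives
$$\min(\lambda,\mu)\le2\tau\frac\mu{\mu+\tau}+4\int_\tau^1\frac\lambda{\lambda+\sigma}\,\frac\mu{\mu+\sigma}\,d\sigma.\tag5$$
Substituting into (3) yields $V_t^2\lesssim t^{-2u-2v}H(\tau)^2$.

Finally, use (5) with $\tau=t$. When $\lambda\ge t$, its first term may be multiplied by $2\lambda/(\lambda+t)\ge1$. Thus, almost everywhere,
$$L_t^2\le R^2\sum_{\lambda_j,\mu_i\ge t}\min(\lambda_j,\mu_i)\psi_j^2\phi_i^2\le4R^2\Big(tN_tM_t+\int_t^1N_\sigma M_\sigma\,d\sigma\Big)\lesssim H(t)^2.\qquad\square$$

Next we account for the estimated bases. Put $\xi(x)=(\sqrt{\lambda_j}\psi_j(x))_j$ and $\zeta(\theta)=(\sqrt{\mu_i}\phi_i(\theta))_i$. Outside null sets, these are feature maps for the two kernels, with norm at most one. Their second moments are $C=\operatorname{diag}(\lambda_j)$ and $D=\operatorname{diag}(\mu_i)$. Let $\hat C$ and $\hat D$ be the empirical versions based on the $x_k^G$ and the $\theta_k$. Write $C_t=C+t$ and $D_t=D+t$.

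**Lemma 2.** *For $t\in(0,1]$, with probability at least $1-16t^{-1}e^{-nt/35}$,*
$$-C_t/4\preceq\hat C-C\preceq C_t/4.$$
*The same statement holds for $\hat D$.*

*Proof.* We use Theorem 7.7.1 of Tropp (2015). Let $X_k$ be independent centered symmetric matrices with $\|X_k\|_{op}\le\ell$ and $\sum\mathbb EX_k^2\preceq\Sigma$, and let $\nu=\|\Sigma\|_{op}$. The theorem states that for $y\ge\sqrt\nu+\ell/3$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum X_k\big)\ge y\Big)\le\frac{4\operatorname{tr}\Sigma}{\nu}\exp\Big(-\frac{y^2/2}{\nu+\ell y/3}\Big).$$

The lemma is trivial if $nt<25$, so assume otherwise. The operator $Y=C_t^{-1/2}\xi\xi^\top C_t^{-1/2}$ satisfies $0\preceq Y\preceq1/t$ and $\mathbb EY^2\preceq t^{-1}CC_t^{-1}$. Apply the theorem to $\pm(Y_k-\mathbb EY_k)$, restricted to finitely many coordinates, with $\ell=1/t$ and $y=n_G/4$. For $\Sigma$, take $(n_G/t)CC_t^{-1}$ with its first entry raised to $n_G/t$. Then $\nu=n_G/t$ and $\operatorname{tr}\Sigma/\nu\le2/t$. Letting the number of coordinates grow gives the result. $\square$

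Let $\Pi$ and $\Pi'$ project onto the eigenvectors of $\hat C$ and $\hat D$ with eigenvalues at least $t$. Let $\hat C^+$ and $\hat D^+$ be the inverses on these ranges, extended by zero. The Nyström function $\hat\psi_j$ is $\hat\lambda_j^{-1/2}$ times the inner product of $\xi$ with the $j$th eigenvector of $\hat C$. Therefore
$$\hat L_t=\xi^\top\hat W\zeta,\qquad\hat W=\hat C^+\hat T\hat D^+,\qquad\hat T=\frac1n\sum_k\xi(x_k)\zeta(\theta_k)^\top.$$
Similarly $L_t=\xi^\top W\zeta$, where $W_{ji}=\beta_{ij}(\lambda_j\mu_i)^{-1/2}\,\mathbb I(\lambda_j,\mu_i\ge t)$. By the definition of $\|L\|_S$,
$$\|WD_t^{1/2}\|_{HS}^2\le2R^2,\qquad\|C_t^{1/2}W\|_{HS}^2\le2R^2.\tag6$$
Define $[U]_t=\|C_t^{1/2}UD_t^{1/2}\|_{HS}$, so that $\|\xi^\top U\zeta\|\le[U]_t$. Let $\mathcal E$ be the event that both conclusions of Lemma 2 hold.

**Lemma 3.** *With a universal constant,*
$$\mathbb E\big([\hat W-W]_t^2\,\mathbb I_{\mathcal E}\big)\lesssim V_t/n+R^2t+R^2(\bar N_t+\bar M_t)/n.$$

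*Proof.* On $\mathcal E$ we have $\frac34C_t\preceq\hat C+t\preceq\frac54C_t$. Since $\hat C+t$ commutes with $\Pi$ and $\hat C^+$,
$$\|C_t^{1/2}\hat C^+C_t^{1/2}\|_{op}\le3,\qquad\|C_t^{1/2}(1-\Pi)\|_{op}\le2\sqrt t,\qquad\|C_t^{1/2}\Pi C_t^{-1/2}\|_{op}\le2.\tag7$$
The same bounds hold for $D$. Now write
$$\hat W-W=\hat C^+(\hat T-\hat CW\hat D)\hat D^+-(1-\Pi)W-\Pi W(1-\Pi').$$
By (6) and (7), the last two terms have $[\cdot]_t$-norm $O(R\sqrt t)$. The first has norm at most $9\|C_t^{-1/2}(\hat T-\hat CW\hat D)D_t^{-1/2}\|_{HS}$. With $T=\mathbb E\hat T$,
$$\hat T-\hat CW\hat D=(\hat T-T)+(T-CWD)-(\hat C-C)W\hat D-CW(\hat D-D).$$
Multiply each term by $C_t^{-1/2}$ on the left and $D_t^{-1/2}$ on the right. We bound the four squared Hilbert–Schmidt norms.

- The first term is a centered average of i.i.d. rank-one operators with squared norm $N_t(x)M_t(\theta)$. Its mean square is at most $V_t/n$.
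- Since $T_{ji}=\sqrt{\lambda_j\mu_i}\,\beta_{ij}$, the second contributes at most $\|L-L_t\|^2\le R^2t$.
- The third is the product of $C_t^{-1/2}(\hat C-C)WD_t^{1/2}$ and $D_t^{-1/2}\hat DD_t^{-1/2}$. On $\mathcal E$, the second factor has operator norm at most $5/4$. By (6), the first is a centered average of i.i.d. operators with squared norm at most $2R^2N_t(x)$. Its mean square is at most $2R^2\bar N_t/n_G$.
- The fourth has norm at most $\|C_t^{1/2}W(\hat D-D)D_t^{-1/2}\|_{HS}$. By the same argument, its mean square is at most $2R^2\bar M_t/n$. $\square$

**Proof of Theorem 1.** On $\mathcal E$, use Lemma 3 and (1). Off $\mathcal E$, use $|\hat L_t|\le\|\hat W\|_{op}\le t^{-2}$, $1\le\|L\|\le R$ and Lemma 2. This proves the first statement.

For $t\asymp r_n$, Lemma 1 and (2) give $(V_t+\bar N_t+\bar M_t)/n\lesssim r_n$. The exponential term is negligible because $nr_n$ grows polynomially. $\square$

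### Lower Bound

The next lemma reduces the problem to finding a set on which the likelihood can be large and many eigenfunctions are supported. Throughout this part, $t=r_n$, $\tau=t^s$ and $h=H(\tau)$.

**Lemma 4.** *Fix marginals and kernels with $\|1\|_S<R$. Suppose that for all large $n$ there are sets $A$ and $B$, of probabilities $p=G(A)$ and $q=\pi(B)$, such that:*

1. *$t\lesssim h^2pq$.*
2. *There are $J\asymp t^{-u}$ eigenfunctions $f_j$ of the first operator, with eigenvalues $\gtrsim t$, mean zero, norm one, disjoint supports in $A$ and $f_j^2\le J/p$. There are $I\asymp t^{-v}$ such eigenfunctions $g_i$ of the second operator, supported in $B$, with $g_i^2\le I/q$.*
3. *There is a function $\Lambda$ that integrates to zero in each variable, with $\|\Lambda\|_S\lesssim1$, $\max(-\Lambda,0)\lesssim1$, and $\max(1,\Lambda)\gtrsim h$ on $A\times B$.*

*Then $\mathcal R_n\gtrsim r_n$.*

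*Proof.* For a small fixed $\eta>0$, the function $L^0=1+\eta\Lambda$ satisfies $L^0\ge1/2$ and $\|L^0\|_S\le(R+\|1\|_S)/2$. On $A\times B$ we have $L^0\gtrsim h$. For $\omega\in\{\pm1\}^{I\times J}$, let
$$L^\omega=L^0+\delta\sum_{i,j}\omega_{ij}f_j(x)g_i(\theta),\qquad\delta^2IJ=\kappa^2t.$$
The perturbation has $S$-norm $O(\kappa)$ and integrates to zero in each variable. It vanishes off $A\times B$ and is bounded by $\kappa\sqrt{t/(pq)}\lesssim\kappa h$. For small fixed $\kappa$, it follows that $L^\omega\ge L^0/2$ and $L^\omega\in\mathcal F(R)$.

If $\omega$ and $\omega'$ differ in one coordinate, the $\chi^2$ divergence between the two laws is $O(\delta^2/h)$. By (2), the Kullback–Leibler divergence between the samples is then
$$O(n\delta^2/h)=O(\kappa^2nt^{1+u+v}/h)=O(\kappa^2).$$
The extra sample from $G$ has the same law for all $\omega$. For small $\kappa$, Pinsker's inequality bounds the total variation distance by $1/2$.

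We finish with Assouad's argument. Given $\tilde L$, estimate $\omega_{ij}$ by the sign of $\langle\tilde L-L^0,f_jg_i\rangle$. By Bessel's inequality, the loss is at least $\delta^2$ times the number of wrong signs. For uniform $\omega$, each sign is wrong with probability at least $1/4$. Thus $\mathcal R_n\ge\kappa^2t/4$. $\square$

**Proof of Theorem 2.** Suppose first that $s>0$ and $a+b\ge1$. We construct $K_x$ from $(u,a,s)$. The kernel $K_\theta$ is built in the same way from $(v,b,s)$.

*The kernel.* For $m\ge1$, let
$$A_m=[2^{-m},2^{-m}+4^{-m}),\qquad t_m=|A_m|^{1/(as)}.$$
Split $A_m$ into $J_m$ equal intervals, called cells, where $J_m$ is the largest power of two not exceeding $t_m^{-u}$. Each cell has length at least $t_m^{as+u}\ge t_m^a$.

Give each dyadic interval $E\subseteq[0,1)$ a weight $w(E)$, equal to the largest of the following values that apply:

- (w1) $|E|^{1/u}$, for every $E$;
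- (w2) $t_m$, if $E$ is a cell of $A_m$;
- (w3) if $E\supseteq A_m$, the value $|E|^{1/a}$ when $a<1$, and the value $|A_m|$ when $a=1$.

In all cases $w(E)\le|E|^{1/a}$.

We count the weights that are at least $\sigma\in(0,1]$. Rule (w1) gives $\asymp\sigma^{-u}$ of them. Rule (w2) gives $O(\sigma^{-u})$, because $t_m$ is geometric. Every $A_m$ with $m>k$ lies in $[0,2^{-k})$, so at most $k+1$ dyadic intervals of length $2^{-k}$ contain some $A_m$. Rule (w3) therefore gives $O(1+\log^2(1/\sigma))$. It follows that the $j$th largest weight is $\asymp j^{-1/u}$.

Let $\psi_1=1$, and let $\psi_2,\psi_3,\dots$ be the normalized Haar functions in order of decreasing weight. Set
$$K_x(x,y)=c\sum_jj^{-1/u}\psi_j(x)\psi_j(y).$$
The Haar function on $E$ has eigenvalue $\asymp w(E)$, and Assumption 1 holds.

*Boundedness and Assumption 2.* We need $\sum_{E\ni x}w(E)/|E|$ to be bounded in $x$. A small $c$ then gives $K_x\le1$.

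If $a<1$, the sum is at most $\sum_k2^{k(1-1/a)}<\infty$. In addition,
$$N_\sigma\lesssim1+\sum_k2^k\min(1,2^{-k/a}/\sigma)\lesssim\sigma^{-a}.$$

If $a=1$, rule (w1) contributes a convergent series, and rule (w2) contributes at most one. Under (w3), the interval $[0,2^{-k})$ contributes at most $2^{-k}$. All other dyadic intervals containing $x$ lie in a single $[2^{-m},2^{1-m})$ and can contain only $A_m$, so together they contribute at most two. The kernel is thus bounded, which gives Assumption 2.

*Norms of indicators.* For dyadic $E$, let $\chi_E=\mathbb I_E-|E|$. Its nonzero Haar coefficients are $\pm|E|/|E'|^{1/2}$, for $E'\supsetneq E$. By (w3),
$$\|\chi_E\|^2_{\mathcal H_x}\asymp\sum_{E'\supsetneq E}\frac{|E|^2}{|E'|\,w(E')}\lesssim|E|^{1-1/a}.\tag8$$
This holds for $E=A_m$. If $a<1$, it holds for every dyadic $E\supseteq A_m$.

*Conditions 1 and 2 of Lemma 4.* Take $A=A_m$ with $t_m\asymp t$, and choose $B$ in the same way. Then $p\asymp\tau^a$ and $q\asymp\tau^b$, so $h^2pq\gtrsim\tau\ge t$. The Haar functions on the cells satisfy condition 2.

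*Condition 3 when $a+b>1$.* Let $\Lambda=h\chi_A(x)\chi_B(\theta)$. By (8),
$$\|\Lambda\|_S^2\lesssim h^2\big(p^{1-1/a}q+pq^{1-1/b}\big)\asymp h^2\tau^{a+b-1}\asymp1.$$
Its negative part is at most $h\max(p,q)\asymp\tau^{(1-|a-b|)/2}\le1$. On $A\times B$ we have $\Lambda\ge h/2$.

*Condition 3 when $a+b=1$.* Here $a,b<1$, and we superpose $\ell=\lfloor\log_2(1/\tau)\rfloor$ scales. For $1\le k\le\ell$, let $A^k\supseteq A$ be the dyadic interval of length $\max(p,2^{-\lceil ka\rceil})\asymp2^{-ka}$. Define $B^k$ likewise, and put
$$F_k=\chi_{A^k}(x)\chi_{B^k}(\theta),\qquad\Lambda=\ell^{-1/2}\sum_{k=1}^\ell F_k.$$
By (8), $\|\chi_{A^k}\|^2_{\mathcal H_x}\lesssim2^{kb}$. In $L^2(\pi)$ we have $|\langle\chi_{B^k},\chi_{B^l}\rangle|\lesssim2^{-b\max(k,l)}$. Together with the symmetric bounds, this gives
$$|\langle F_k,F_l\rangle_S|\lesssim2^{-b|k-l|/2}+2^{-a|k-l|/2}.$$
Hence $\|\Lambda\|_S\lesssim1$. The negative part of $F_k$ is at most $\max(|A^k|,|B^k|)$, and these numbers have a bounded sum. On $A\times B$ we have $\Lambda\ge\sqrt\ell/4\asymp h$.

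*The remaining cases.* If $s=0$ or $a+b<1$, then $h\asymp1$. Use rule (w1) alone. The calculation above then gives $N_\sigma\lesssim\sigma^{-u}$ and $M_\sigma\lesssim\sigma^{-v}$, which imply Assumptions 1–2. Apply Lemma 4 with $A=B=[0,1)$, $\Lambda=0$, and one full level of Haar functions in each variable. $\square$

### Model Selection

**Proof of Theorem 3.** All $O_P$ statements below are uniform over $\mathcal F(R)$. For large $n$ there is $t_*\in\mathcal T$ with $t_*\asymp r_n$. Put $f_*=\hat L_{t_*}$ and $\Delta=\hat L_{\hat t}-f_*$. By Theorem 1, it suffices to show that $\|\Delta\|^2=O_P(r_n)$.

Let $\tilde P$ be the empirical law of the validation pairs. Let $\langle\cdot,\cdot\rangle_\sim$ be the inner product given by the double sum in $\hat Q$, and let $\tilde C$ and $\tilde D$ be the corresponding second moments.

*The quadratic term.* With probability tending to one, the conclusion of Lemma 2 holds at $t_0=\min\mathcal T$ for $\hat C,\hat D,\tilde C$ and $\tilde D$. Work on this event. Let $z$ lie in the span of the eigenvectors of $\hat C$ with eigenvalues at least $t_0$. Then
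$$t_0|z|^2\le z^\top\hat Cz\le\tfrac54z^\top Cz+\tfrac14t_0|z|^2.$$
It follows that $t_0|z|^2\le\frac53z^\top Cz$, and hence $z^\top\tilde Cz\ge\frac13z^\top Cz$. Applying this in both variables gives $\|\Delta\|_\sim^2\ge\|\Delta\|^2/9$.

Let $Z(e)=\tilde Pe-\langle e,f_*\rangle_\sim$, and let $e_t=(\hat L_t-f_*)/\|\hat L_t-f_*\|$, with $0/0=0$. The inequality $\hat Q(f_*+\Delta)\le\hat Q(f_*)$ reads $\|\Delta\|^2_\sim\le2Z(\Delta)$. Therefore
$$\|\Delta\|\le18\max_{t\in\mathcal T}|Z(e_t)|.$$

*The linear term.* Condition on the training data only, and fix $e$ with $\|e\|\le1$. Then
$$Z(e)=\langle e,L-f_*\rangle+(\tilde P-P)e-\big(\langle e,f_*\rangle_\sim-\langle e,f_*\rangle\big).$$
The first term is at most $\|L-f_*\|=O_P(\sqrt{r_n})$ in absolute value.

For the second, take $\sigma\in(0,1]$ and let $\Omega=\{L>2\|L_\sigma\|_\infty\}$. On $\Omega$ we have $L\le2|L-L_\sigma|$, so (1) gives $\int_\Omega|e|\,dP\le2R\sqrt\sigma$. By Lemma 1, $\int_{\Omega^c}e^2dP\lesssim H(\sigma)$. Hence
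$$\mathbb E|(\tilde P-P)e|\lesssim\big(\sigma+H(\sigma)/n\big)^{1/2}.$$

The third term is a centered two-sample average. Write $f_*=\xi^\top\hat W\zeta$. By the Hoeffding decomposition and Cauchy–Schwarz, its variance is at most
$$\frac{\|\int ef_*\,d\pi\|^2+\|\int ef_*\,dG\|^2}n+\frac{\|ef_*\|^2}{n^2}\le\frac{\|\hat WD^{1/2}\|_{HS}^2+\|C^{1/2}\hat W\|_{HS}^2}n+\frac{\|\hat W\|_{HS}^2}{n^2}.$$
Lemmas 1–3 give $[\hat W-W]^2_{t_*}=O_P(t_*)$. By (6), both $\|\hat WD_{t_*}^{1/2}\|_{HS}$ and $\|C_{t_*}^{1/2}\hat W\|_{HS}$ are then $O_P(1)$, and $\|\hat W\|^2_{HS}=O_P(1/t_*)$. The variance bound is thus $O_P(1/n)$, and it does not depend on $e$.

Summing over the $O(\log n)$ candidates and applying Markov's inequality,
$$\|\Delta\|^2=O_P\Big(r_n+(\log n)^2\big(\sigma+H(\sigma)/n\big)\Big).$$
Take $\sigma=n^{-1/(1+\gamma)}$. The second term is then $O\big(n^{-1/(1+\gamma)}(\log n)^{5/2}\big)$. By symmetry, assume $1-s=u/a$. Since $\gamma\le a/2$, we have $(1-s)\gamma\le u/2$, so $\gamma<u+v+s\gamma$. The second term is therefore $o(r_n)$. $\square$

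### Details on the Gaussian Kernel Examples

**Proof of Proposition 1.** Let $E_k$ be the set of points in category $k$, and let $\rho=e^{-1/(2\epsilon)}$. Squared distances are $2$ within a category and $4$ between categories. Hence
$$K_x(x,y)=\rho^2+(\rho-\rho^2)\sum_k\mathbb I_{E_k}(x)\mathbb I_{E_k}(y)+(1-\rho)\mathbb I(x=y).$$
Each summand is positive semidefinite, so $1$ and the $\mathbb I_{E_k}$ have uniformly bounded RKHS norms.

The mean-zero functions supported in $E_k$ form a space of dimension $2^k-1$. They are eigenfunctions with eigenvalue $\asymp2^{-k/u}$. On functions that are constant on each category, the operator is a rank-one operator plus a diagonal one with geometrically decaying entries. Thus $\lambda_j\asymp j^{-1/u}$, and likewise $\mu_i\asymp i^{-1/v}$. Theorem 1 with $a=b=1$ gives the upper bound.

For the lower bound, apply Lemma 4 with $a=b=1$, so that $s=1-u$ and $h\asymp t^{-(1-u)/2}$. Let $A$ and $B$ be categories whose points have probability $\asymp t$. Then $p\asymp t^{1-u}$ and $q\asymp t^{1-v}\lesssim p$.

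Condition 1 holds because $h^2pq\asymp q\gtrsim t$. For condition 2, split each category into pairs and take normalized differences of indicators. For condition 3, take $\Lambda=h(\mathbb I_A-p)(\mathbb I_B-q)$. It satisfies $\|\Lambda\|_S^2\lesssim h^2(p+q)\lesssim1$, its negative part is at most $h\max(p,q)\lesssim1$, and $\Lambda\asymp h$ on $A\times B$. $\square$

**Proof of Proposition 2.** For the upper bounds, write
$$k_\epsilon(x,y)=\sum_{l\ge0}\varphi_l(x)\varphi_l(y),\qquad\varphi_l(x)=\frac{e^{-x^2/4\epsilon}x^l}{\sqrt{(2\epsilon)^l\,l!}}.$$
The numbers $\varphi_l(x)^2$ are Poisson probabilities with mean $x^2/2\epsilon$. When this mean is at most $k/e^2$, Chernoff's bound gives $\sum_{l\ge k}\varphi_l(x)^2\le e^{-k}$. The remaining $x$ have probability $e^{-\sqrt{2\epsilon k}/e}$.

Removing the constant and the first $k$ terms from the kernel leaves a positive operator. Its trace bounds the tail of the spectrum:
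$$\sum_{j>k+1}\lambda_j\le e^{-k}+e^{-\sqrt{2\epsilon k}/e}.$$
Since $\bar N_t\le k+1+t^{-1}\sum_{j>k+1}\lambda_j$, we get $\bar N_t=\bar M_t\lesssim\log^2(1/t)$ for $t\le1/2$.

Lemma 1 now gives $V_t\lesssim t^{-1/2}\log^3(1/t)$, and Theorem 1 with $t=n^{-2/3}(\log n)^2$ gives the first upper bound. If $L$ is bounded by a fixed constant, then $V_t\lesssim\bar N_t\bar M_t$, and we take $t=(\log n)^4/n$ instead.

For the lower bound, let $t=n^{-2/3}$, $z=\log(1/t)$, $f=k_\epsilon(z,\cdot)$ and $\bar f=\int f\,dG$. Since $te^{-|x-z|}\le e^{-|x|}\le te^{|x-z|}$, we have $\bar f\asymp t$ and $\|f-\bar f\|^2\asymp t$ for large $n$. Also, $\|f-\bar f\|_{\mathcal H_x}\lesssim1$. Consider the two likelihoods $1$ and
$$L'(x,\theta)=1+\kappa t^{-1/2}\big(f(x)-\bar f\big)\big(f(\theta)-\bar f\big).$$
We have $\|L'-1\|_S\lesssim\kappa$ and $L'\ge1-\kappa t^{-1/2}\bar f$, so both belong to $\mathcal F(R)$ for small fixed $\kappa$.

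Their $L^1$ distance is at most $4\kappa t^{-1/2}\bar f^2\lesssim\kappa/n$. For small $\kappa$, the two sample laws are therefore within $1/2$ in total variation. Le Cam's two-point argument gives
$$\mathcal R_n\ge\|L'-1\|^2/16\asymp n^{-2/3}.\qquad\square$$
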